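# On Learning Nearly Optimal Lexicographic Strategies in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lexicographic strategy compares two objects by the first cue on which they differ. Schmitt and Martignon proved that the error of the best cue permutation cannot be approximated efficiently to within any constant factor, unless P = NP. They asked for natural restrictions under which a constant factor is attainable. We show that a single restriction on the cues gives a factor arbitrarily close to one. Suppose that knowledge of all other cues changes the odds of each cue by at most a fixed factor. Then, for every $\delta>0$, a cue permutation with error at most $(1+\delta)\,\mathrm{opt}+\varepsilon$ can be learned in time polynomial in $1/\varepsilon$ and the number of cues. Nothing is assumed about the base rates of the cues or about the outcomes of the comparisons.

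The restriction admits independent cues, naive Bayes and latent trait models with bounded odds ratios, Ising models with bounded interactions, and arbitrary environments whose cues are occasionally misread. Already for independent cues, take-the-best and the known greedy algorithm have unbounded performance ratios, and no fully polynomial scheme exists unless RP = NP.

**Keywords:** bounded rationality, take-the-best, agnostic learning, approximation scheme, feedback arc set

# 1 Introduction

Many models of human judgment base a decision on one reason. The best known is take-the-best (TTB) of Gigerenzer and Goldstein (1996). To infer which of two objects is larger on some criterion, it inspects binary cues in order of validity and follows the first one that discriminates. Such a lexicographic strategy is cheap to apply. The difficulty lies in finding a good order of the cues.

Schmitt and Martignon (2006) showed that this difficulty is real. Minimizing the number of incorrect inferences is NP-hard, and so is approximating the minimum to within any constant factor. Their greedy algorithm has performance ratio $n$, the number of cues. Among the problems they left open is that of finding restrictions, met in practice, that permit a constant ratio.

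## 1.1 Environments

In the hard instances of Schmitt and Martignon, some cues are logically determined by others. In the environments commonly used to study heuristics, cues are instead fallible indicators. They may be independent (see, e.g., Baucells et al., 2008), or they may be correlated because all of them reflect the criterion.

We measure the difference by a parameter $\kappa$, called the *dependence*. It bounds the factor by which the odds of a cue can change when the values of all other cues change. Independent cues have $\kappa=1$. A bounded $\kappa$ still allows every cue to be correlated with every other. It also allows rare and common cues to be mixed at will, so that all $n$ cues may matter for the error.

## 1.2 Accuracy and Complexity

Our main result, Theorem 2, is a polynomial-time approximation scheme for every fixed $\kappa$. The learner sees random examples and returns a cue permutation whose error is at most $(1+\delta)\,\mathrm{opt}+\varepsilon$. The outcomes of the comparisons may be chosen by an adversary and need not be transitive. When $\kappa$ is not fixed, a simpler version achieves a ratio polynomial in $\kappa$ and independent of $n$ (Corollary 15).

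The algorithm builds the permutation block by block. While the optimal error $\varphi$ on the undecided pairs is small, it identifies the set of cues in the next block at a cost of smaller order than $\varphi$. These costs add up to a small fraction of the optimum. Within a block, three cues rarely discriminate together, so ordering the block is a problem about a tournament. Eventually the undecided pairs are so few that an additive approximation suffices for them.

The degree of the polynomial depends on $\kappa$ and $\delta$ and is large. The theorem says what can be learned efficiently; we do not propose the algorithm as a model of human reasoning.

## 1.3 Related Work

Best-fitting cue orders can be computed by dynamic programming over subsets of cues, in exponential time (Yee et al., 2007). Without distributional assumptions, the ratios known for related problems grow with the number of features. This holds for disjunctions (Awasthi et al., 2010; Chlamtáč et al., 2023) and for general rankings of sleeping experts (Emamjomeh-Zadeh et al., 2021). For decision lists, even weak proper agnostic learning is NP-hard (Feldman et al., 2012).

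Under product distributions, Mansour and Parnas (1998) studied conjunctions with noise. Polynomial regression (Blais et al., 2010) gives additive guarantees, but it does not return a cue order and is not polynomial in $1/\varepsilon$. Guarantees of the form $(1+\delta)\,\mathrm{opt}+\varepsilon$ are known for halfspaces on the sphere (Daniely, 2015) and, with proper hypotheses, under Gaussian distributions (Diakonikolas et al., 2021). Tikhonov and Vasilyan (2026) give recent results on proper agnostic learning. We are not aware of an earlier constant ratio for cue permutations, even for independent cues with arbitrary base rates.

The closest work is the approximation scheme of Kenyon-Mathieu and Schudy (2007) for feedback arc sets in tournaments, which we use as a subroutine. Karpinski and Schudy (2011) extended it to certain ranking constraints of fixed arity. From these papers comes the plan of improving a coarse order by single moves and finishing with an additive approximation. Our problem differs in that a comparison involves an unbounded number of cues, and the weight of a position decays exponentially along the order.

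Random pivots are due to Ailon et al. (2008). Section 4 combines exhaustive sampling (Arora et al., 1999), replacement of a solution group by group (Goldreich et al., 1998), and Maurey's sparsification argument (Pisier, 1981; see Barman, 2015, for algorithmic uses). Our condition on the cues is related to the sources of Santha and Vazirani (1986).

## 1.4 Outline

Section 2 contains the definitions, the main theorem, and four basic lemmas. Section 3 shows the limits of the known heuristics and of exact optimization. The additive approximation is given in Section 4. Section 5 explains how to find and order one block, and Section 6 assembles the scheme. Open questions and conclusions follow in Sections 7 and 8.

# 2 Lexicographic Strategies and Environments

## 2.1 Definitions

A comparison of two cue profiles $a,b\in\{0,1\}^n$ is described by $x=a-b\in\{-1,0,1\}^n$ and an outcome $y\in\{-1,1\}$, where $y=1$ means that the first object is larger. An *environment* is a distribution of $(x,y)$. Cue $i$ *fires* if $x_i\ne0$. We write $x_U$ for the coordinates in a set $U$, and $x_{-i}$ for all coordinates except $i$.

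For a sequence $\pi$ of distinct cues, let $f_\pi(x)$ be the value $x_i$ of the first cue of $\pi$ that fires, or $0$ if none does. Define

$$\mathrm{err}(\pi)=\Pr(f_\pi(x)=-y),\qquad \mathrm{val}(\pi)=\Pr(f_\pi(x)=y).$$

Let $\mathrm{opt}$ be the least error of a permutation of all cues. When the environment is uniform on a list of pairs, minimizing the error is the problem Minimum Incorrect Lexicographic Strategy of Schmitt and Martignon (2006).

An environment has *dependence at most* $\kappa\ge1$ if there are numbers $q_i>0$ such that, for every cue $i$, both signs $s$, and every possible value of $x_{-i}$,

$$q_i\le\Pr(x_i=s\mid x_{-i})\le\kappa q_i,\qquad \Pr(x_i=0\mid x_{-i})\ge\frac1{2\kappa}.$$

This condition does not involve $y$. It gives all $3^n$ vectors positive probability, so we access the environment through random examples and not through an explicit list.

**Proposition 1.** *Suppose that $a$ and $b$ are drawn independently from one distribution. If, for each $i$, the conditional odds of $a_i=1$ given $a_{-i}$ are positive, finite, and vary by a factor of at most $\kappa$, then the dependence is at most $\kappa$. This applies in the following cases.*

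1. *The cues are independent and nonconstant, with $\kappa=1$.*
2. *The cues are independent given some variable $z$, such as the criterion, and the odds of each cue given $z$ are positive, finite, and vary by a factor of at most $\kappa$.*
3. *$\Pr(a)$ is proportional to $\exp(\sum_i h_ia_i+\sum_{i<k}J_{ik}a_ia_k)$, where $J$ is symmetric and $\sum_k|J_{ik}|\le\ln\kappa$ for all $i$.*
4. *Profiles come from an arbitrary distribution and each cue is then misread independently with probability $\alpha\in(0,1/2]$, with $\kappa=((1-\alpha)/\alpha)^2$.*

*Proof.* Fix $a_{-i}$ and $b_{-i}$, and let $u,v$ be the conditional probabilities of $a_i=1$ and $b_i=1$. Both lie in an interval $[u_0,u_1]$ with $u_1(1-u_0)\le\kappa u_0(1-u_1)$. Put $q_i=u_0(1-u_1)$. The probabilities $A=u(1-v)$ and $B=v(1-u)$ of the two signs lie in $[q_i,\kappa q_i]$. Moreover,

$$1-A-B=uv+(1-u)(1-v)\ge2\sqrt{AB}\ge(A+B)/\sqrt\kappa,$$

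so $1-A-B\ge1/(2\kappa)$. Averaging gives the same bounds conditional on $x_{-i}$.

Cases 1 and 3 are immediate. In case 2, $\Pr(a_i=1\mid a_{-i})$ is an average of the numbers $\Pr(a_i=1\mid z)$. Case 4 is case 2 with $z$ the true profile. □

**Theorem 2.** *For every $\kappa\ge1$ and $\delta>0$ there is a randomized algorithm with the following property. Given $\varepsilon>0$ and independent examples from an environment with $n$ cues and dependence at most $\kappa$, it runs in time polynomial in $n$ and $1/\varepsilon$. With probability at least $3/4$ it returns a cue permutation $\pi$ such that*

$$\mathrm{err}(\pi)\le(1+\delta)\,\mathrm{opt}+\varepsilon.$$

As usual, repetition and validation raise the confidence. We assume $\delta,\varepsilon\le1$ throughout.

## 2.2 Rates and Estimates

The algorithm first estimates each $d_i=\Pr(x_i\ne0)$ to within $\varepsilon/(10n)$. Cues whose estimate is below $\varepsilon/n$ are put last and ignored from then on. Ignoring them changes the error of any permutation by at most $2\varepsilon$.

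For each remaining cue we obtain a number $\hat d_i\ge\varepsilon/n$ with $d_i\le\hat d_i\le2d_i$. Define its *rate* as $p_i=\min\{1,\kappa\hat d_i\}$, and let $\lambda=1/(4\kappa^2)$. Since $2q_i\le d_i\le2\kappa q_i$, we have $p_i\ge\varepsilon/n$ and, for both signs $s$,

$$\Pr(x_i\ne0\mid x_{-i})\le p_i,\qquad\Pr(x_i=s\mid x_{-i})\ge\lambda p_i,\qquad\Pr(x_i=0\mid x_{-i})\ge\lambda.\tag{1}$$

Only (1) is used below. By averaging, it remains true if we discard some cues and condition on any event determined by the discarded cues. Write $p(U)=\sum_{i\in U}p_i$. Conditional on any event determined by cues outside $U$, the chain rule gives

$$\Pr(\text{all cues of }U\text{ fire})\le\prod_{i\in U}p_i,\qquad \Pr(x_U\neq0)\ge1-e^{-2\lambda p(U)}\ge\lambda\min\{1,p(U)\}.\tag{2}$$

Our algorithms use polynomially many probabilities, each conditional on an event of at least inverse polynomial probability. Unless stated otherwise, each is estimated from fresh examples to within

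$$\tau=\left(\frac{\lambda\varepsilon}{10n}\right)^{10}.$$

By Hoeffding's inequality, polynomially many examples make all estimates accurate with probability at least $0.99$. We analyze the run in which any inaccurate estimate is replaced by the true value. It coincides with the actual run except with probability $0.01$.

The letter $C$ denotes a quantity bounded by a fixed polynomial in $\kappa$. Its value may change from line to line.

## 2.3 Basic Properties

The first lemma says that a small set of comparisons cannot affect many cues.

**Lemma 3.** *Let $H$ be any event with $\Pr(H)\le h\le1/e$, and let $U$ be a set of cues. Then*

$$\sum_{i\in U}\Pr(H,\ x_i\ne0)\le h\,\bigl(2p(U)+\ln(1/h)\bigr).$$

*In particular, if the $i$-th term is at least $cp_i$ for every $i\in U$, and $h\le c/4$, then $p(U)\le(2/c)\,h\ln(1/h)$.*

*Proof.* Let $Z$ count the firing cues of $U$. By (2),

$$\mathbb E\,e^Z=\sum_{V\subseteq U}(e-1)^{|V|}\Pr(\text{all cues of }V\text{ fire})\le e^{2p(U)}.$$

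If $\Pr(H)>0$, Jensen's inequality gives $\mathbb E[Z\mid H]\le2p(U)+\ln(1/\Pr(H))$. Multiply by $\Pr(H)$ and use that $u\ln(1/u)$ increases on $(0,1/e]$. The last assertion follows by rearranging. □

For permutations $\pi$ and $\sigma$, let $\mathrm{dist}(\pi,\sigma)$ be the probability that their first firing cues are different. Clearly $|\mathrm{err}(\pi)-\mathrm{err}(\sigma)|\le\mathrm{dist}(\pi,\sigma)$.

**Lemma 4.** *$\mathrm{dist}(\pi,\sigma)\le(\mathrm{err}(\pi)+\mathrm{err}(\sigma))/\lambda$.*

*Proof.* Fix $i\ne j$. The event that $i$ fires first in $\pi$ and $j$ fires first in $\sigma$ is the intersection of $\{x_j\ne0\}$ with an event determined by $x_{-j}$. By (1), at least a fraction $\lambda$ of its probability has $x_j=-x_i$. In that case one of the two permutations errs. Sum over $i$ and $j$. □

Let $E_U$ denote the event $x_U=0$. Prefixes of a permutation, including the empty one, are regarded as sets.

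**Lemma 5.** *Suppose $\mathrm{dist}(\pi,\sigma)\le d$, where $d>0$. For every prefix $P$ of $\sigma$ there is a prefix $Q$ of $\pi$ with $\Pr(E_P\triangle E_Q)\le2\sqrt d/\lambda$.*

*Proof.* For a prefix $Q$ of $\pi$, put

$$\alpha(Q)=\Pr(x_{P\cap Q}=0,\ x_P\ne0),\qquad\beta(Q)=\Pr(x_P=0,\ x_{Q\setminus P}\ne0).$$

Then $\Pr(E_P\triangle E_Q)\le\alpha(Q)+\beta(Q)$ and $\beta(Q)\le\min\{1,p(Q\setminus P)\}$.

Given the event defining $\alpha(Q)$, some cue of $Q\setminus P$ fires with probability at least $\lambda\beta(Q)$, by (2). If that happens, the first firing cue of $\sigma$ lies in $P\setminus Q$ and that of $\pi$ lies in $Q\setminus P$. Hence $\lambda\alpha(Q)\beta(Q)\le d$ for every $Q$.

Take the shortest $Q$ with $\alpha(Q)\le\sqrt d$. It exists because $\alpha$ vanishes on the full set. If $Q$ is empty, then $\beta(Q)=0$. Otherwise, deleting its last cue raises $\alpha$ above $\sqrt d$. That cue therefore belongs to $P$, and deleting it leaves $\beta$ unchanged. Thus $\beta(Q)\le\sqrt d/\lambda$. □

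Finally, changes to a set of small rate hardly interact.

**Lemma 6.** *Let $\pi$ be a sequence and $M$ a set of cues. For $i\in M$, let $\pi^i$ arise from $\pi$ by moving or inserting cue $i$. Let $\pi'$ arise by making all these changes, so that each $i\in M$ has the same position as in $\pi^i$ relative to the cues outside $M$. Then*

$$\Bigl|\mathrm{err}(\pi')-\mathrm{err}(\pi)-\sum_{i\in M}\bigl(\mathrm{err}(\pi^i)-\mathrm{err}(\pi)\bigr)\Bigr|\le2p(M)^2.$$

*The same holds with $\mathrm{val}$ in place of $\mathrm{err}$.*

*Proof.* Consider the corresponding expression for one example in which $Z$ cues of $M$ fire. It vanishes if $Z\le1$. Otherwise its absolute value is at most $1+Z\le3\binom Z2$. By (2), $\mathbb E\binom Z2\le p(M)^2/2$. □

# 3 Limits of Heuristics and of Exact Optimization

Bounded dependence does not make the known methods accurate. Recall that TTB orders cues by decreasing validity $\Pr(x_i=y\mid x_i\ne0)$. The algorithm Greedy Cue Permutation of Schmitt and Martignon (2006) repeatedly takes a cue with the fewest errors on the pairs not yet decided.

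**Proposition 7.** *For independent cues, TTB has an unbounded performance ratio already for $n=2$. For $n\ge6$, Greedy Cue Permutation has a ratio of at least $(n-1)/8$.*

*Proof.* Let cues 1 and 2 fire with probabilities $w\le1/2$ and $1/2$. Let $y$ follow the order $(1,2)$, except on an event of probability $w^2$ in which only cue 1 fires. Then $\mathrm{opt}\le w^2$. The validities are $1-w$ and $1-w/2$. So TTB takes cue 2 first and has error at least $w/4$. Now let $w$ tend to zero.

For the second claim, let cue 1 fire with probability $1/2$ and every other cue with probability $w=1/n$. Let $y$ follow the order $(1,\dots,n)$, except on an event of probability $w$ in which only cue 1 fires. Then $\mathrm{opt}\le w$. Cue 1 keeps its error $w$ until it is chosen, whereas each other cue has error at most $w/2$. Hence cue 1 is chosen last. The resulting error is at least $\frac14(1-(1-w)^{n-1})\ge(n-1)w/8$. □

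Next we show that $\delta$ must be fixed in Theorem 2. The proof adapts the reduction from Feedback Arc Set used by Schmitt and Martignon (2006).

**Proposition 8.** *Unless $\mathrm{RP}=\mathrm{NP}$, the guarantee of Theorem 2 cannot be achieved in time polynomial in $n$, $1/\varepsilon$, and $1/\delta$, even for independent cues.*

*Proof.* Feedback Arc Set is NP-hard (Garey and Johnson, 1979). By subdividing arcs, we may assume that the graph has no loops or opposite arcs. Introduce an independent cue of base rate $1/n$ for each of its $n$ vertices. Each fires with probability $w=2(n-1)/n^2$.

If exactly two cues $i,k$ fire and $(i,k)$ is an arc, let $y=x_i$. Otherwise let $y$ be a fair coin. The error of a permutation is then a constant plus $g$ times its number of backward arcs, where $g=w^2(1-w)^{n-2}/2=\Omega(n^{-2})$. With $\delta=\varepsilon=g/3$, the learner must return an order with the fewest backward arcs. □

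# 4 Additive Approximation of Optimal Cue Permutations

We first allow a constant additive error. Then only a prefix of bounded total rate matters. However, this prefix may contain very many rare cues, and it must be selected from a pool of unbounded total rate. We therefore need estimates that are accurate for all selections simultaneously. The upper bound in (1) supplies them by making certain conditional probabilities bounded vectors in a Hilbert space.

**Theorem 9.** *For fixed $\kappa$ and $\gamma>0$, a permutation with error at most $\mathrm{opt}+\gamma$ can be found with probability at least $9/10$, in time polynomial in $n$ and $1/\varepsilon$, in every environment satisfying (1) with all $p_i\ge\varepsilon/n$.*

*Proof.* We may assume $\gamma\le1/4$, and it suffices to achieve $\mathrm{opt}+22\gamma$. For permutations, $\mathrm{err}(\pi)=\Pr(x\ne0)-\mathrm{val}(\pi)$. Appending cues to a sequence never lowers its value. So we look for a sequence of nearly maximal value. Put

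$$\Lambda=1+\frac{\ln(1/\gamma)}\lambda,\qquad G=\lceil\Lambda^2/\gamma\rceil,\qquad K=2G+1,\qquad r=\frac{2\Lambda}G,\qquad\beta=\frac1{10G^2}.$$

Note that $r\le1/2$ and $r^2\le4\gamma/G$.

Let $V_0$ consist of the cues with $p_i>\beta$. Assign each other cue independently and uniformly to one of the groups $V_1,\dots,V_G$. A *schedule* assigns to each cue of some set, its support, a level in $\{1,\dots,K\}$. It represents the sequence that orders the support by level, then by group number, then by index. Its rate is the rate of its support.

**Claim 1.** *There is a schedule $b^*$, chosen independently of the random groups, with rate at most $\Lambda$ and value within $2\gamma$ of the maximum.*

Take the shortest prefix of an optimal permutation that has rate at least $\Lambda-1$, or the whole permutation if there is none. By (2), this loses at most $\gamma$ in value. Cut the prefix from left to right into maximal segments, each of which is a single cue or has rate at most $\gamma/\Lambda$. Any two consecutive segments together have rate above $\gamma/\Lambda$, so there are at most $K$ segments. Use them as levels. The order within levels matters only if two cues of one level fire, which has probability at most $\Lambda\cdot\gamma/\Lambda$. This proves the claim.

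For $g\ge1$, the rate of the part of $b^*$ in $V_g$ has mean at most $\Lambda/G$ and variance at most $\beta\Lambda/G$. By Chebyshev's inequality, all $G$ of these rates are at most $r$, except with probability $\beta G^2/\Lambda\le1/10$. Assume that they are. The part of $b^*$ in $V_0$ has at most $\Lambda/\beta$ cues, and the algorithm tries all possibilities for it.

For $g=1,\dots,G$ in turn, we now replace the part in $V_g$ by a schedule of rate at most $r$ that the algorithm can compute. Fix $g$. Let $b$ be the current schedule with its part in $V_g$ removed, and let $S$ be the support of $b$. Then $p(S)\le\Lambda+Gr=3\Lambda$. For $i\in V_g$, let $\Gamma(i,k)$ be the change in value when $i$ is added to $b$ at level $k$. By Lemma 6, every schedule $c$ in $V_g$ of rate at most $r$ satisfies

$$\Bigl|\mathrm{val}(b\cup c)-\mathrm{val}(b)-\sum_i\Gamma(i,c(i))\Bigr|\le2r^2,\tag{3}$$

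where $i$ runs through the support of $c$. The algorithm does not know $b$, and hence does not know $\Gamma$.

**Claim 2.** *One can list polynomially many functions $\tilde\Gamma$, whose values can be estimated in polynomial time, such that one of them satisfies*

$$\Bigl|\sum_i\bigl(\Gamma(i,c(i))-\tilde\Gamma(i,c(i))\bigr)\Bigr|\le\gamma/G$$

*for all schedules $c$ in $V_g$ of rate at most $r$.*

All cues of $V_g$ at level $k$ have the same position relative to $S$. Hence

$$\Gamma(i,k)=\sum_{s,u\in\{-1,1\}}\mathbb E\bigl[\mathbf 1(x_i=s)\,\mathbf 1(y=u)\,\psi_{k,s,u}(x_S)\bigr],$$

where $\psi_{k,s,u}$ takes values in $[-1,1]$ and does not depend on $i$. It is the change in the indicator of the decision $u$ when a cue of value $s$ is inserted at that position. Fix $k,s,u$ and omit these indices.

A *pattern* $t$ consists of a set $U$ of cues and a sign for each of them. Let $\chi_t(x)$ indicate that $x$ has these signs on $U$. Write $|t|=|U|$ and $p_t=\prod_{i\in U}p_i$. Möbius inversion gives $\psi=\sum_ta_t\chi_t$, summed over the patterns in $S$, with $|a_t|\le2^{|t|}$. With $W=\lceil e^{12\Lambda}\rceil$ we obtain, for every $d$,

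$$\sum_t|a_t|p_t\le\prod_{i\in S}(1+4p_i)\le W,\qquad\sum_{|t|>d}|a_t|p_t\le2^{-d}\prod_{i\in S}(1+8p_i)\le2^{-d}W^2.$$

Define functions of $x_{V_g}$ by

$$h_t=\frac{\Pr(y=u,\ \chi_t=1\mid x_{V_g})}{p_t},\qquad\Psi=\mathbb E[\mathbf 1(y=u)\psi\mid x_{V_g}]=\sum_ta_tp_th_t.$$

Since $S$ and $V_g$ are disjoint, (2) gives $0\le h_t\le1$.

Consider the random function that equals $W\operatorname{sign}(a_t)h_t$ with probability $|a_t|p_t/W$ for each $|t|\le d$, and is zero otherwise. Its mean is the sum for $\Psi$ restricted to $|t|\le d$. The average of $m$ independent copies has expected squared $L^2$ distance at most $W^2/m$ from this mean. So there are patterns $t_1,\dots,t_m$ of size at most $d$ and numbers $e_1,\dots,e_m\in\{-1,0,1\}$ such that

$$\tilde\Psi=\frac Wm\sum_{l=1}^me_lh_{t_l}\quad\text{satisfies}\quad\|\Psi-\tilde\Psi\|_2\le\frac W{\sqrt m}+2^{-d}W^2.$$

Choose constants $m$ and $d$ that make the right-hand side at most $\gamma/(4KG)$. Do this for all $4K$ triples $(k,s,u)$, and set

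$$\tilde\Gamma(i,k)=\sum_{s,u}\mathbb E\bigl[\mathbf 1(x_i=s)\,\tilde\Psi_{k,s,u}\bigr].$$

This function is specified by a constant number of patterns of constant size, so there are polynomially many candidates. Its values are linear combinations of the numbers $\Pr(x_i=s,\ y=u,\ \chi_t=1)/p_t$. As $p_t\ge(\varepsilon/n)^d$, all these numbers can be estimated in advance to any inverse polynomial accuracy.

Let $Z$ count the firing cues in the support of $c$. Then $\mathbb EZ^2\le r+r^2\le1$. By the Cauchy–Schwarz inequality, the difference in the claim is at most

$$\sum_{k,s,u}\|Z\|_2\,\|\Psi_{k,s,u}-\tilde\Psi_{k,s,u}\|_2\le\gamma/G.$$

This proves Claim 2.

For each candidate $\tilde\Gamma$, estimate and round its values to within $\gamma/(2Gn)$. Then maximize their sum over schedules in $V_g$ of rate at most $r$. This is a knapsack problem with polynomially many possible total gains, and dynamic programming solves it. For the right candidate, (3) and Claim 2 show that replacing the old part in $V_g$ by the result loses at most

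$$4r^2+2\gamma/G+\gamma/G\le19\gamma/G.$$

The schedule computed for a candidate does not depend on $b$. The algorithm therefore tries all combinations of candidates for the $G$ groups, of which there are polynomially many. One combination has value within $21\gamma$ of the maximum. Selecting the best by estimation loses at most another $\gamma$. □

# 5 Finding and Ordering the First Block

An additive error is too large when the optimum is small. In this section we are given a number $\varphi$ with

$$\mathrm{opt}\le\varphi,\qquad\varepsilon\le\varphi\le\varphi_0,$$

and we put $\zeta=\varphi^{1/100}$ and $L=\ln(1/\varphi)$. The constant $\varphi_0$ is chosen so small that finitely many inequalities of the form $C\varphi^aL^2\le1$, with absolute constants $a>0$, hold for all $\varphi\le\varphi_0$. This is possible with $1/\varphi_0$ polynomial in $\kappa$.

Fix an optimal permutation $\pi^*$. Let $A_j$ be the set of cues that precede $j$ in $\pi^*$, and let $H$ be the event that $\pi^*$ errs.

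## 5.1 A Coarse Permutation

We start with the ordering by conditional validity (Martignon and Hoffrage, 2002). Repeatedly choose a cue of highest estimated validity on the pairs not yet decided. Once the estimated probability of these pairs is below $2\varphi$, append the remaining cues arbitrarily. Call the result $\sigma$.

**Lemma 10.** *$\mathrm{err}(\sigma)\le C\varphi^{1/3}$ and $\mathrm{dist}(\sigma,\pi^*)\le C\varphi^{1/3}$.*

*Proof.* Consider a step at which the undecided pairs have probability $u$, and condition on them. The restriction of $\pi^*$ to the remaining cues has error at most $h=\varphi/u$. If these cues have total rate below $\sqrt h$, all further errors contribute at most $u\sqrt h\le\sqrt\varphi$ to $\mathrm{err}(\sigma)$.

Otherwise, we claim that some cue has $\Pr(x_i=-y\mid x_i\ne0)\le Ch^{1/3}$. This is trivial for $h>1/e$. For smaller $h$, let $U$ consist of the remaining cues whose remaining predecessors in $\pi^*$ have rate at most $\sqrt h$. Then $p(U)\ge\sqrt h$. If $x_i=-y$, then a predecessor fires or $H$ occurs. By (2) and Lemma 3,

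$$\sum_{i\in U}\Pr(x_i=-y)\le p(U)\sqrt h+h\bigl(2p(U)+\ln(1/h)\bigr)\le Ch^{1/3}p(U).$$

Since $\sum_{i\in U}\Pr(x_i\ne0)\ge2\lambda p(U)$, the claim follows.

A step that reduces the undecided probability from $u$ to $u'$ thus contributes at most $(u-u')(C(\varphi/u)^{1/3}+2\tau)$. These contributions sum to at most $C\int_0^1(\varphi/u)^{1/3}du+2\tau$. The arbitrary ending adds at most $3\varphi$. This gives the first bound, and Lemma 4 gives the second. □

For a set $N$ and a cue $j\notin N$, let $\sigma[N,j]$ list first $N$, then $j$, then the other cues, with both sets in the order of $\sigma$. Suppose that no cue of $N\triangle A_j$ fires, and that $\sigma$ and $\pi^*$ have the same first firing cue. Then that cue also fires first in $\sigma[N,j]$. Hence

$$\mathrm{dist}(\sigma[N,j],\pi^*)\le C\varphi^{1/3}+p(N\triangle A_j).\tag{4}$$

## 5.2 Cutting at a Pivot

Algorithm 1 chooses a pivot $j$ and the set $B_j$ of cues that are to precede it. It uses two tests. Direct comparison with the pivot misplaces only a set of cues of small rate. A second test, based on $\sigma$, ensures that each cue that remains misplaced does little harm. The total harm is bounded by the product of these two small quantities.

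---

**Algorithm 1** PIVOT CUT

**Input:** $\varphi$, and an environment whose cues have total rate above $3\zeta$
**Output:** a cue $j$ and a set $B_j$ of cues

1. Compute $\sigma$. Perform steps 2 to 4 for every cue $j$, using estimated probabilities.
2. Let $N_j$ be the set of $i\ne j$ with $\Pr(y=x_i\mid x_i=-x_j\ne0)\ge1/2$.
3. For each $i\ne j$, consider all ways of moving only cue $i$ within $\sigma[N_j,j]$. Let $\mathrm{stay}_i$ be the least error with $i$ on its present side of $j$, and $\mathrm{cross}_i$ the least error with $i$ on the other side. Let
$$B_j=N_j\,\triangle\,\{i:\mathrm{cross}_i<\mathrm{stay}_i-\varphi^{1/11}p_i\}.$$
4. Call $j$ *admissible* if
$$p(N_j)\le3\zeta,\qquad p(B_j)\le3\zeta,\qquad p(B_j)+p_j\ge\zeta/2,\qquad\mathrm{err}(\sigma[B_j,j])\le\varphi^{1/4}.$$
5. Choose an admissible $j$ with probability proportional to $p_j$. Return $j$ and $B_j$.

---

Let $\mathrm{loss}(j)$ be the least error of a permutation in which the predecessors of $j$ are exactly $B_j$, minus $\mathrm{opt}$. For the analysis, define

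$$m_j=p(N_j\triangle A_j),\qquad\nu_j=\Pr(H\mid x_j\ne0),$$

$$T=\{j:p(A_j)\le1/4\},\qquad J=\{j:\nu_j>(\lambda/100)^2\}.$$

**Lemma 11.** *Every admissible cue lies in $T\cup J$. Moreover,*

$$p(J)\le C\varphi L,\qquad\sum_{j\in T\setminus J}p_jm_j\le C\varphi L^2.$$

*Proof.* We have $\Pr(H,\ x_j\ne0)\ge2\lambda p_j\nu_j$. The second part of Lemma 3 therefore bounds $p(J)$. As $p(T)\le5/4$, the first part gives

$$\sum_{j\in T}p_j\nu_j\le C\varphi L.\tag{5}$$

Fix $j\notin J$. Let $U$ be the set of $i\in N_j\triangle A_j$ such that the earlier of $i$ and $j$ in $\pi^*$ belongs to $T$. Take $i\in U$ and call the earlier cue $k$. Given $x_i=-x_j\ne0$, cue $k$ fires first in $\pi^*$ with probability at least $1-p(A_k)\ge3/4$. Since step 2 ordered the two cues wrongly, $y=x_k$ has conditional probability at most $1/2+\tau$. So $H$ has conditional probability at least $1/5$. With (1), this yields

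$$\Pr(H,\ x_i\ne0\mid x_j\ne0)\ge\lambda p_i/5.$$

In particular, $U$ is empty if $\nu_j=0$. Otherwise, apply Lemma 3 conditional on $x_j\ne0$ to obtain

$$p(U)\le(10/\lambda)\,\nu_j\ln(1/\nu_j)\le(10/\lambda)\sqrt{\nu_j}\le1/10.$$

If $j\notin T$, then $T\subseteq A_j$, $p(T)>1/4$, and $T\setminus U\subseteq N_j$. Thus $p(N_j)>3/20>3\zeta$, and $j$ is not admissible.

If $j\in T$, then $U=N_j\triangle A_j$. Since $\nu\ln(1/\nu)\le(\nu+\varphi)L$, we get $m_j\le C(\nu_j+\varphi)L$. Now sum and use (5). □

**Lemma 12.** *If $m_j\le\varphi^{1/5}$, then $B_j\triangle A_j\subseteq N_j\triangle A_j$ and $\mathrm{loss}(j)\le4\varphi^{1/11}m_j$.*

*Proof.* Fix $i\ne j$. Delete $i$ from $\sigma[N_j,j]$ and from $\pi^*$, and call the results $\sigma'$ and $\pi'$. By (4) and the last inequality of (1), $\mathrm{dist}(\sigma',\pi')\le C\varphi^{1/5}$. The predecessors of $j$ in these orders are $N=N_j\setminus\{i\}$ and $A=A_j\setminus\{i\}$.

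For each prefix $P$ of $\sigma'$, Lemma 5 gives a prefix $Q$ of $\pi'$ with

$$\Pr(E_P\triangle E_Q)\le C\varphi^{1/10}.\tag{6}$$

We can arrange that $j\in Q$ if and only if $j\in P$. If $j\notin P$, replace $Q$ by the shorter of $Q$ and $A$. Its event is $E_Q\cup E_A$, while $E_P=E_P\cup E_N$. If $j\in P$, replace $Q$ by the longer of $Q$ and $A\cup\{j\}$, and argue with intersections. In either case the left side of (6) grows by at most $m_j$. The same construction works with the two orders exchanged.

For an order $\rho$ of the cues other than $i$, the error after inserting $i$ behind a prefix $P$ is

$$\Pr(x_i=0,\ f_\rho=-y)+c(\rho,P),$$

where $c(\rho,P)$ is the probability that $i$ fires and the decision is wrong. The first term does not depend on $P$.

The insertions into $\sigma'$ behind $P$ and into $\pi'$ behind $Q$ decide alike unless the first firing cues of $\sigma'$ and $\pi'$ differ or $E_P\triangle E_Q$ occurs. Both events are determined by $x_{-i}$. So (1) and (6) give

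$$|c(\sigma',P)-c(\pi',Q)|\le C\varphi^{1/10}p_i.$$

Consequently, on each side of $j$, the minima of $c(\sigma',\cdot)$ and $c(\pi',\cdot)$ differ by at most this amount.

Let $D_i$ be the least increase in error caused by moving $i$ across $j$ in $\pi^*$. As $\pi^*$ is optimal, $D_i\ge0$, and $D_i$ is the difference between the two minima for $\pi'$. Let $\hat D_i$ be the estimate from step 3 of the corresponding difference for $\sigma'$. Then

$$|\hat D_i-D_i|\le C\varphi^{1/10}p_i+2\tau\le\varphi^{1/11}p_i.$$

If $i\notin N_j\triangle A_j$, then $\mathrm{cross}_i-\mathrm{stay}_i=\hat D_i\ge-\varphi^{1/11}p_i$, so $i$ does not change sides. This proves the inclusion.

Each $i\in M=B_j\triangle A_j$ therefore started on the wrong side and stayed there. For such a cue, $\mathrm{cross}_i-\mathrm{stay}_i=-\hat D_i\ge-\varphi^{1/11}p_i$, whence $D_i\le2\varphi^{1/11}p_i$. Move all cues of $M$ across $j$ in $\pi^*$, each to its best position. The predecessors of $j$ become $B_j$, and Lemma 6 gives

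$$\mathrm{loss}(j)\le2\varphi^{1/11}m_j+2m_j^2\le4\varphi^{1/11}m_j.$$

□

**Theorem 13.** *An admissible cue exists, and the pivot returned by* PIVOT CUT *satisfies*

$$\mathbb E\,\mathrm{loss}(j)\le\zeta\,\varphi^{1+1/50}.$$

*Proof.* Consider the cues with $p(A_j)<2\zeta$ and $p(A_j)+p_j>\zeta$. They lie in $T$. Their intervals $[p(A_j),p(A_j)+p_j]$ cover $(\zeta,2\zeta)$, so their total rate is at least $\zeta$. Discard those in $J$ and those with $m_j>\sqrt\varphi$. By Lemma 11, this removes a rate of at most $C\sqrt\varphi L^2\le\zeta/2$.

For each remaining cue, Lemma 12 shows that both $p(N_j)$ and $p(B_j)$ are within $\sqrt\varphi$ of $p(A_j)$. By (4),

$$\mathrm{err}(\sigma[B_j,j])\le\varphi+C\varphi^{1/3}+\sqrt\varphi\le\varphi^{1/4}-\tau.$$

So these cues are admissible, and the admissible cues have total rate at least $\zeta/2$.

The last test of step 4 guarantees $\mathrm{loss}(j)\le2\varphi^{1/4}$ for every admissible $j$. If $m_j>\varphi^{1/5}$, this bound is at most $2\varphi^{1/20}m_j$. Together with Lemma 12, every admissible $j$ has $\mathrm{loss}(j)\le4\varphi^{1/20}m_j$. Use the first bound on $J$ and the second on $T\setminus J$. By Lemma 11,

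$$\mathbb E\,\mathrm{loss}(j)\le\frac2\zeta\Bigl(2\varphi^{1/4}p(J)+4\varphi^{1/20}\sum_{j\in T\setminus J}p_jm_j\Bigr)\le C\zeta\,\varphi^{1+3/100}L^2\le\zeta\,\varphi^{1+1/50}.$$

□

## 5.3 Ordering the Block

We use the following theorem of Kenyon-Mathieu and Schudy (2007).

> *Fix $b\in(0,1]$ and $\delta>0$. Suppose that nonnegative weights $w_{uv}$ are given on a finite set, with $b\le w_{uv}+w_{vu}\le1$ for all $u\ne v$. The cost of an ordering is the sum of $w_{uv}$ over all pairs in which $u$ precedes $v$. Then an ordering of cost at most $1+\delta$ times the minimum can be computed in polynomial time.*

**Lemma 14.** *Fix $\kappa$ and $\delta$. Given a set $B$ with $p(B)\le\lambda^2\delta/6$, one can compute in polynomial time an ordering $\rho$ of $B$ such that*

$$\mathrm{err}(\rho)\le(1+\delta)\,\mathrm{err}(\rho^*)+\varepsilon/n$$

*for every ordering $\rho^*$ of $B$.*

*Proof.* For distinct $i,k\in B$, let

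$$w_{ik}=\Pr(x_i=-y,\ x_k=y,\ x_{B\setminus\{i,k\}}=0).$$

By (1),

$$\lambda^2p_ip_k\le w_{ik}+w_{ki}\le p_ip_k.\tag{7}$$

Let $F(\rho)$ be the cost of $\rho$ for these weights. Then $\mathrm{err}(\rho)=F_0+F(\rho)+F_3(\rho)$. Here $F_0\ge0$ does not depend on $\rho$, and $F_3$ accounts for the examples in which at least three cues of $B$ fire.

Estimate the weights by nonnegative numbers $\hat w_{ik}$. Put $p_0=\varepsilon/n$ and replace cue $i$ by $t_i=\lceil p_i/p_0\rceil$ copies. Between copies of $i$ and $k$, use the weight $\hat w_{ik}/(t_it_k)$. Between copies of the same cue, use weight $0$ along a fixed order and $p_0^2$ against it. By (7), the two weights of every pair sum to a number in $[\lambda^2p_0^2/8,\ 2p_0^2]$. After scaling, the quoted theorem applies with $b=\lambda^2/16$.

Every ordering of the cues gives an ordering of the copies with the same estimated cost. Conversely, given an ordering of the copies, keeping one random copy of each cue does not increase the expected cost. The method of conditional expectations makes this choice deterministic. We thus find $\rho$ with

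$$F(\rho)\le(1+\delta/2)F(\rho^*)+3n^2\tau.$$

Let $I$ be the set of pairs that $\rho$ and $\rho^*$ order differently. The two decisions can differ only if both cues of such a pair fire. By (2) and (7),

$$F_3(\rho)-F_3(\rho^*)\le p(B)\sum_{\{i,k\}\in I}p_ip_k\le\frac{p(B)}{\lambda^2}\bigl(F(\rho)+F(\rho^*)\bigr)\le\frac\delta6\bigl(F(\rho)+F(\rho^*)\bigr).$$

Combining the two bounds gives $\mathrm{err}(\rho)-\mathrm{err}(\rho^*)\le\delta F(\rho^*)+4n^2\tau$, which proves the lemma. □

# 6 The Approximation Scheme

Decrease $\varphi_0$, depending only on $\kappa$ and $\delta$, so that also

$$3\varphi_0^{1/100}\le\lambda^2\delta/6,\qquad(204/\lambda)\,\varphi_0^{1/50}\le\delta/10.\tag{8}$$

---

**Algorithm 2** BLOCKWISE CUE PERMUTATION

**Input:** a guess $\eta\ge\varepsilon$ for the optimal error
**Output:** a cue permutation

Start with the empty sequence. While cues remain, let $R$ be the set of cues already placed and do the following.

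1. Estimate $\mu=\Pr(x_R=0)$ by a number $\hat\mu\in[\mu/2,\mu]$, and put $\varphi=\eta/\hat\mu$. Steps 2 to 4 use the environment of the remaining cues, conditional on $x_R=0$.
2. If $\varphi>\varphi_0$, order the remaining cues by Theorem 9 with $\gamma=\delta\varphi_0$, append them, and stop.
3. If the remaining cues have total rate at most $3\varphi^{1/100}$, order them by Lemma 14, append them, and stop.
4. Run PIVOT CUT. Append $B_j$, ordered by Lemma 14, and then $j$. If no pivot is admissible, finish the permutation arbitrarily.

---

*Proof of Theorem 2.* Run Algorithm 2 for $\eta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, up to the first value that is at least $1$. Return the result with the least estimated error.

Each run has at most $n$ rounds. Before step 4 we have $\mu\ge\eta/\varphi_0\ge\varepsilon$. By (1), that step leaves at least a fraction $\lambda(1-3\zeta)\ge\lambda/2$ of the pairs undecided. Hence $\mu\ge\lambda\varepsilon/2$ in every round, the conditional environments can be sampled efficiently, and the total time is polynomial. By (8), Lemma 14 applies whenever it is called.

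Consider a guess with $\mathrm{opt}\le\eta\le2\,\mathrm{opt}+\varepsilon$. In every round the conditional environment satisfies (1). Its optimal error is at most $\mathrm{opt}/\mu\le\varphi$, as is seen by restricting an optimal permutation. Also $\varphi\ge\varepsilon$. So Theorem 13 applies in step 4.

Index the executions of step 4 by $t$. Let $\mu_t,\varphi_t,\zeta_t$ be the values in round $t$, and let $\mu_{t+1}$ be the undecided probability after it. Let $\ell_t$ be the loss of its pivot in the conditional environment.

Let $Y$ be the least error of a permutation that has the same successive blocks and pivots as the output, with any order inside each block and among the final remaining cues. Once these sets are fixed, the error is a sum of contributions, and each depends only on the order within one set. Therefore fixing the $t$-th block and pivot raises the best attainable error by exactly $\mu_t\ell_t$, and

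$$Y=\mathrm{opt}+\sum_t\mu_t\ell_t.$$

Applying Theorem 13 in each round, conditional on the past, gives

$$\mathbb E(Y-\mathrm{opt})\le\mathbb E\sum_t\mu_t\zeta_t\varphi_t^{1+1/50}.$$

By admissibility and (2), $\mu_t-\mu_{t+1}\ge\lambda\mu_t\zeta_t/2$. Moreover, $\varphi_t\le\min\{\varphi_0,2\eta/u\}$ for all $0<u\le\mu_t$. Hence, in every run,

$$\sum_t\mu_t\zeta_t\varphi_t^{1+1/50}\le\frac2\lambda\int_0^\infty\min\Bigl\{\varphi_0,\frac{2\eta}u\Bigr\}^{1+1/50}du=\frac{204}\lambda\,\eta\,\varphi_0^{1/50}\le\frac{\delta\eta}{10}.$$

Since $Y\ge\mathrm{opt}$, Markov's inequality shows that $Y\le\mathrm{opt}+\delta\eta$ with probability at least $9/10$.

Each call of Lemma 14 costs a factor $1+\delta$ on the contribution of its own block, plus at most $\varepsilon/n$. If step 2 is executed, then $\mu<2\eta/\varphi_0$. With probability at least $9/10$, that step adds at most $\mu\gamma\le2\delta\eta$. Allowing for the estimates, with probability at least $3/4$ the output has error at most

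$$(1+\delta)(\mathrm{opt}+\delta\eta)+2\delta\eta+\varepsilon\le(1+9\delta)\,\mathrm{opt}+5\varepsilon.$$

The cues set aside in Section 2.2 and the final selection add $O(\varepsilon)$. Rescaling $\delta$ and $\varepsilon$ completes the proof. □

If a constant ratio is enough, $\kappa$ can be part of the input.

**Corollary 15.** *There is a randomized algorithm that runs in time polynomial in $n$, $\kappa$, and $1/\varepsilon$ and, with probability at least $3/4$, returns a permutation with error at most $(2\kappa)^{O(1)}\,\mathrm{opt}+\varepsilon$ in every environment of dependence at most $\kappa$.*

*Proof.* Take $\delta=1$, so that $1/\varphi_0$ is polynomial in $\kappa$. In step 2, order the remaining cues arbitrarily. This adds at most $2\eta/\varphi_0$.

In Lemma 14, orient each pair of copies in its cheaper direction. Apply the quoted theorem, with factor $2$, to this unweighted tournament. For the scaled weights, the cost of any ordering is at least the sum of the cheaper weights. It is also at least $b/2$ times the number of pairs ordered against the tournament, where $b=\lambda^2/16$. It is at most that sum plus that number. So we approximate the weighted cost to within $1+4/b$, and Lemma 14 holds with $C$ in place of $1+\delta$.

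All other steps take time polynomial in $n$, $\kappa$, and $1/\varepsilon$. The preceding proof now gives error at most $C(\mathrm{opt}+\varepsilon)$, and we rescale $\varepsilon$. □

# 7 Open Questions

Theorem 9 is responsible for the dependence of the degree of the running time on $\kappa$ and $\delta$. Proposition 8 does not show that this dependence is necessary.

- Can the guarantee of Theorem 2 be reached in time $g(\kappa,\delta)\cdot(n/\varepsilon)^{O(1)}$ for some function $g$?

We made no attempt to optimize the exponent in Corollary 15.

- What is the best ratio, as a function of $\kappa$, attainable in time polynomial in $n$, $\kappa$, and $1/\varepsilon$?

Bounded dependence excludes cues that imply one another, such as two thresholds on the same quantity. We have also taken the direction of each cue as given.

- Does an approximation scheme exist when logical relations are confined to small groups of cues?
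- Does the scheme extend to strategies that both permute and invert cues?

# 8 Conclusions

The inapproximability of optimal cue permutations depends on environments in which some cues reveal a great deal about others. When this influence is bounded, the optimum can be approximated in polynomial time to within any factor above one, for arbitrary base rates and arbitrary outcomes. This answers the question of Schmitt and Martignon (2006) about natural restrictions that allow a constant ratio. Unless RP = NP, the scheme cannot be made fully polynomial.

In these same environments, neither TTB nor the greedy algorithm comes within a constant factor of the optimum. Their distance from the best lexicographic strategy is therefore not forced by computational intractability.
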